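# Noise Sensitivity of Stride-One Convolutional Networks in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jonasson, Steif and Zetterqvist proved that one-dimensional convolutional majority networks are noise stable for stride one and noise sensitive for larger strides. For positive filters of size three, their stability result holds under every weight distribution. We show that stride-one stability fails in two dimensions, already for $2\times2$ filters. If all weights are drawn independently from any atomless distribution on $(0,\infty)$, the network is almost surely noise sensitive. We also classify the networks that repeat one real $2\times2$ filter. Each is either noise stable or has noise sensitivity threshold $n^{-3/4+o(1)}$ at depth $n$, and a Gaussian filter belongs to each class with probability $1/2$.

## 1 Introduction

Must a deep convolutional network be robust to input noise if it never downsamples? Jonasson, Steif and Zetterqvist [9] studied networks with binary inputs, sign activations and no biases, using the notions of noise sensitivity and stability from [1]. For one-dimensional inputs and majority filters they found that the stride decides the matter: stride one gives stability and every larger stride gives sensitivity. For positive filters of size three, stability holds however the filters are distributed. They asked what happens for other architectures.

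Convolutional networks are usually applied to images, so it is natural to try two dimensions. We show that the stability theorem cannot be extended there, even for the smallest filter and positive weights.

The model is as follows. The nodes of layer $t$ form the lattice $L_t=\mathbb Z^2+(t/2,t/2)$. Each node of $L_{t+1}$ is the centre of a face of $L_t$, and we identify the two. The four corners of that face are the *window* of the node. Given filters $\theta_1,\theta_2,\dots\in\mathbb R^4$ and an input $\omega=\omega_0\in\{-1,1\}^{\mathbb Z^2}$, let

$$\omega_t(w)=\operatorname{sign}\Big(\sum_{q\in\{\pm1/2\}^2}\theta_t(q)\,\omega_{t-1}(w+q)\Big),\qquad f_n(\omega)=\omega_n(n/2,n/2).$$

Thus $f_n$ classifies an $(n+1)\times(n+1)$ image by $n$ convolutions of stride one. We always assume that the filters are *generic*, meaning that no signed sum of the four weights is zero.

The closest earlier work concerns one particular filter. The majority of three corners of the window is Toom's rule. Gács showed that this rule neither splits nor merges the clusters of a triangular lattice, and Bušić, Fatès, Mairesse and Marcovici [3] deduced that it classifies densities. The same rule is Schensted's reduction for the game of Y; see [11]. When it is used in every layer, $f_n$ therefore indicates a critical percolation event, and its sensitivity is essentially a consequence of the work of Garban, Pete and Schramm [6]. Recent work on random networks treats fully connected models with biases [8] and adversarial perturbations of convolutional models [5]. These are different questions from ours.

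With independent filters there is no single lattice whose clusters are preserved. The filters disagree about which diagonal of a $2\times2$ checkerboard is connected, so one layer can cut a connection that another respects. Our main step is to show that the randomness of the filters removes these checkerboards at a stretched exponential rate. This leaves a dependent percolation model that is planar enough to analyse.

Section 2 contains definitions and two deterministic lemmas. The results are in the following two sections.

- **Section 3:** The filters are independent and positive. We prove that $\{f_n\}$ is almost surely noise sensitive.
- **Section 4:** One filter, with arbitrary signs, is used in every layer. We determine exactly when $\{f_n\}$ is noise sensitive, and at which noise level.

## 2 Noise sensitivity, filters and saddles

Let $\omega$ have i.i.d. uniform bits, and obtain $\omega^\epsilon$ by flipping each bit independently with probability $\epsilon\le1/2$.

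**Definition 2.1.** The sequence $\{f_n\}$ is *noise sensitive* if $\operatorname{Cov}(f_n(\omega),f_n(\omega^\epsilon))\to0$ for every $\epsilon\in(0,1/2]$. It is *noise stable* if $\sup_n P(f_n(\omega)\ne f_n(\omega^\epsilon))\to0$ as $\epsilon\to0$.

Our functions are odd and so have mean zero. Hence almost sure noise sensitivity implies both the quenched and the annealed versions defined in [9].

The *revealment* of a randomised algorithm is the maximum, over the input bits, of the probability that the bit is queried.

**Theorem 2.1** (Schramm and Steif [12]). *If the functions $f_n$ are computed by algorithms whose revealments tend to zero, then $\{f_n\}$ is noise sensitive.*

We call the value of a node its *colour*. Distances are taken in the supremum norm between positions in the plane, ignoring layers. The colour of a node in layer $t$ depends only on its *receptive field*, the set of inputs within distance $t/2$.

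A lattice edge is *broken* if its ends have different colours. A face with four broken edges is a *saddle*. Every face has an even number of broken edges, so three broken edges force a saddle.

Let $a_1\ge a_2\ge a_3\ge a_4$ be the absolute values of the weights of a filter. The filter is a *dictator* if $a_1>a_2+a_3+a_4$, a *majority* if $a_1+a_4<a_2+a_3$, and *heavy* otherwise. With nonnegative weights, these types act as follows.

- A dictator translates the configuration.
- A majority filter returns the majority of its three heaviest corners. Its *anchor* is the corner opposite the ignored one.
- A heavy filter follows its heaviest corner unless the other three all disagree with it. That corner is its *anchor*.

Write $M_c$ and $H_c$ for the majority and heavy rules with anchor $c\in\{\mathrm{SW,SE,NW,NE}\}$. These eight rules have a common description.

- **(R1)** If the anchor has the same colour as one of its two neighbours in the window, that colour is the output.
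- **(R2)** If three corners have the same colour, that colour is the output.
- **(R3)** The remaining windows are the saddles. On a saddle, $H_c$ returns the colour of the anchor and $M_c$ returns the opposite colour.

The next lemma describes where saddles come from. A node of one layer is a face of the next, so it makes sense to ask whether it is a saddle there.

**Lemma 2.1.** *Let $y$ be the image of a configuration $x$, and suppose that the node $u$ of $x$ is a saddle of $y$.*

*(i) If the rule is $H_{\rm SW}$, then the SW face at $u$ is a saddle of $x$.*

*(ii) If the rule is $M_{\rm SW}$, then the north and east edges at $u$ are broken, and one of the following holds in $x$:*

- *(a) the SE face at $u$ is a saddle and the horizontal edges of the SW face are unbroken;*
- *(b) the NW face at $u$ is a saddle and the vertical edges of the SW face are unbroken;*
- *(c) the SE and NW faces at $u$ are both saddles.*

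*In all cases, $u$ is a corner of a saddle $F$ of $x$ with $y(F)=x(u)$. The rotated statements hold for the other anchors.*

*Proof.* Assume $x(u)=+$, and let $N,E,S,W$ be the neighbours of $u$.

Suppose first that $y$ is plus on the NE and SW faces and minus on the other two. Applying (R1) to those two gives $x(S)=x(W)=-$. The SW face can then have output plus only if it is a saddle and the rule is $H_{\rm SW}$.

Suppose instead that $y$ is minus on the NE and SW faces and plus on the other two. By (R1), $x(N)=x(E)=-$. By (R2), at least one of $S,W$ is minus. If $x(S)=-$, the SE face can have output plus only if it is a saddle and the rule is $M_{\rm SW}$. The same holds for $W$ and the NW face. If both are minus, we have (c). If only one is, the anchor of the SW face is minus by (R1), which gives (a) or (b). ∎

Regard the anchor of layer $t$ as a vector $c_t\in\{\pm1/2\}^2$, and set $S_k=\sum_{t\le k}(c_{t,1}+c_{t,2})$.

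**Lemma 2.2.** *Suppose that every layer uses one of the eight rules. If colouring a set $K$ of inputs plus forces $f_n=+$, then $\operatorname{diam}K\ge\frac12\max_{k\le n}|S_k|$.*

*Proof.* Take the input that is plus exactly on $K$. Every layer $k\le n$ then contains a plus node $w$.

By (R1), the window of a plus node has a plus corner on each of its two sides through the anchor. Following such corners down, we find a point of $K$ with first coordinate $w_1+\sum_{t\le k}c_{t,1}$ and a point of $K$ with second coordinate $w_2+\sum_{t\le k}c_{t,2}$. Hence every $z\in K$ satisfies

$$|z_1+z_2-(w_1+w_2)-S_k|\le2\operatorname{diam}K .$$

By (R2), any three corners of the window of a plus node include a plus corner. So $K$ contains a point with $z_1+z_2\le w_1+w_2$ and a point with $z_1+z_2\ge w_1+w_2$. The lemma follows. ∎

## 3 Networks with independent random filters

**Theorem 3.1.** *Let $\theta_1,\theta_2,\dots$ be i.i.d. generic filters with nonnegative weights. Assume that their law is invariant under rotation by $90^\circ$ and gives positive probability to the majority type. Then $\{f_n\}$ is almost surely noise sensitive.*

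*In particular, this holds when all weights are i.i.d. with an atomless distribution on $(0,\infty)$.*

For the last assertion, take two points in the support of the distribution. Three weights near the larger point and one near the smaller form a majority filter.

Dictator layers are translations and can be deleted. We therefore assume throughout this section that each $M_c$ has probability $p\in(0,1/4]$ and each $H_c$ has probability $1/4-p$.

The proof has three parts. First we show that saddles die out. Next we define clusters across the layers and show that each is determined by a finite part of the network. Finally we compute $f_n$ by exploring the clusters that meet a sparse grid.

### 3.1 Saddles die out

In this subsection, probabilities are taken over both the input and the filters, and constants depend only on $p$. Let $s_t$ be the probability that a given face of layer $t$ is a saddle.

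The full checkerboard survives every rule, so we must first exclude large collections of saddles. Let $r_m(t)$ be the probability that $m$ given horizontally consecutive faces of layer $t$ are all saddles. By symmetry, the probability is the same for vertically consecutive faces.

**Lemma 3.1.** *With $\lambda=p^2/8$, we have $r_m(t)\le C(t+1)e^{-\lambda m}$.*

*Proof.* A *row* $R$ is a maximal horizontal run of saddles, and $|R|$ is their number. Rows are almost surely finite, since given the filters each layer is finitely dependent and a face is monochromatic with positive probability.

The nodes of $R$ form a rectangle with $|R|+1$ nodes along its bottom. Call the four corners of this rectangle its *tips*. A tip is *open* if its horizontal edge leaving the rectangle is broken. It is *exposed* if both of its edges leaving the rectangle are unbroken. Let $o(R)$ and $e(R)$ count the open and the exposed tips, and put

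$$\beta=p/2,\qquad \ell(R)=|R|-\beta e(R)\ge|R|-\tfrac12 .$$

Condition on $x=\omega_t$ and let $y=\omega_{t+1}$. We assign each row of $y$ of length at least two to one row of $x$, and call it a *child* of that row.

Suppose that the rule is $M_{\rm SW}$, and let $u_1,\dots,u_k$, with $k\ge2$, be a row of $y$ listed from the left. By Lemma 2.1, the north and east edges at every $u_i$ are broken. So the NE faces at $u_1,\dots,u_{k-1}$ are saddles of $x$. They belong to one row $R$, and we assign $u_1,\dots,u_k$ to it. Thus the children of $R$ lie along the bottom of its rectangle.

Consider the two bottom tips of $R$.

- The NW face at the left tip is not a saddle. So this tip can be a saddle of $y$ only through case (a) of Lemma 2.1, and then it is neither open nor exposed. Let $l$ be the indicator that it is open or exposed.
- Let $g$ be the indicator that the right tip $u$ belongs to a child. Suppose $g=1$, and say $x(u)=+$. The north and east neighbours of $u$ are minus, so $u$ is open. Its NE face $w$ is not a saddle, so its NE diagonal neighbour is also minus. By (R1) and (R2), $y$ is minus at $w$ and at the north and east neighbours of $w$. Hence $w$ is an exposed tip of the child.

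The children have total length at most $|R|+g-l$ and at least $g$ exposed tips. Therefore

$$\sum_{R'\text{ child of }R}\ell(R')\le\ell(R)+Z,\qquad Z=\beta e(R)+(1-\beta)g-l. \tag{1}$$

The other majority rules are handled by reflection. Among the four of them, each tip is used once for $g$ and once for $l$. For a heavy rule, Lemma 2.1(i) shows that the saddles of $y$ are translates of saddles of $x$ by one fixed vector. This defines the children, and (1) holds with $g=l=0$.

Now average over the rule. If $o(R)=e(R)=0$, then $Z=0$. Otherwise

$$E[Z\mid x]\le\beta e(R)+(1-\beta)p\,o(R)-p\,(o(R)+e(R))\le-p^2/2 .$$

Since $|Z|\le2$ and $e^z\le1+z+z^2$ for $|z|\le1$, in both cases $E[e^{\lambda Z}\mid x]\le1$. The function $\phi(s)=e^{\lambda s}-1$ is increasing and superadditive on $[0,\infty)$. So (1) gives

$$E\Big[\sum_{R'\text{ child of }R}\phi(\ell(R'))\,\Big|\,x\Big]\le\phi(\ell(R)).$$

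Place mass $\phi(\ell(R))$ on the leftmost face of each row, and let $\Phi_t$ be the expected mass of a given face of layer $t$. Rows of length one have mass at most one. By translation invariance, $\Phi_{t+1}\le\Phi_t+1$. Also $\Phi_0\le\sum_{m\ge1}4^{-m}e^{\lambda m}\le1$.

By Markov's inequality, a given face starts a row of length at least $k$ with probability at most $C(t+1)e^{-\lambda k}$. Summing over $k\ge m$ proves the lemma. ∎

**Lemma 3.2.** *There is $\kappa>0$ such that $s_t\le Ce^{-\kappa t^{1/3}}$.*

*Proof.* Let $x=\omega_t$. Whenever $u$ is a saddle of $M_cx$, we charge $(u,c)$ to a pair $(u,F)$, where $F$ is a saddle of $x$ with corner $u$. For $c=\mathrm{SW}$, take $F$ to be the SE face at $u$ in cases (a) and (c) of Lemma 2.1, and the NW face in case (b). For the other anchors, rotate this prescription.

No pair is charged twice. Indeed, the SE face at $u$ can be charged only by $c=\mathrm{SW}$ or by case (b) for $c=\mathrm{NE}$. The north edge at $u$ is broken in the first situation and unbroken in the second.

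Call a saddle *full* if it is charged at all four corners. Let $d_t$ be the probability that a given face is a saddle that is not full. Heavy rules do not increase the density of saddles, so

$$s_{t+1}\le(1-4p)s_t+p(4s_t-d_t)=s_t-pd_t. \tag{2}$$

The eight edges leaving a saddle form four parallel pairs, one on each side. By Lemma 2.1, at most one of the two outgoing edges at a charged corner is unbroken, and if one is, so is its parallel partner. Consequently a full saddle $F$ has two properties:

- if a face sharing a side with $F$ is not a saddle, then both outgoing edges on that side are unbroken;
- the face north of $F$ or the face west of $F$ is a saddle.

Start from any saddle and move west to the end $F_0$ of its row. Then move north through saddles $F_0,F_1,\dots,F_k$ for as long as possible. We claim that one of these is not full.

Suppose that all are full. The face west of $F_0$ is not a saddle, so its top edge is unbroken by the first property. Hence the face west of $F_1$ is not a saddle. By induction, the face west of $F_k$ is not a saddle. Neither is the face north of $F_k$, contradicting the second property.

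Unless one of the two moves passes through $m$ consecutive saddles, this finds a saddle that is not full in a specified $m\times m$ block. Therefore $s_t\le m^2d_t+(m+1)r_m(t)$, and (2) gives

$$s_{t+1}\le(1-p/m^2)s_t+r_m(t).$$

By Lemma 3.1, $s_t\le e^{-pt/m^2}+Ct^2e^{-\lambda m}$. Take $m=\lceil t^{1/3}\rceil$. ∎

### 3.2 Clusters across the layers

From now on we condition on the filters, and $s_t$ denotes the conditional probability. Almost every sequence of filters satisfies

$$s_t\le e^{-t^{1/4}}\quad\text{and}\quad\max_{k\le t}|S_k|\ge2t^{1/3}\qquad\text{for all large }t. \tag{3}$$

The first bound follows from Lemma 3.2, Markov's inequality and Borel–Cantelli. The second holds because $S_k$ is a lazy simple random walk. Fix such a sequence.

Define a graph $G$ on the nodes of all layers, with two kinds of edges.

- Nearest neighbours in one layer are joined if they have the same colour.
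- A node $w$ whose window is not a saddle is joined to each corner of the window that has the colour of $w$. These corners are the *predecessors* of $w$, and $w$ is their *successor*.

The components of $G$ are called *clusters*. The nodes without predecessors are *roots*; they are the input nodes and the nodes whose window is a saddle. A node is *marked* if it is a root, a nearest neighbour of a root in its own layer, or a corner of a saddle. Let $\Gamma$ be the subgraph of $G$ induced by the marked nodes.

For a node in layer $t$, the inputs within distance $t/2+2$ determine its colour, whether it is marked, and its neighbours in $\Gamma$. For $t\ge1$ it is marked with probability at most $5s_{t-1}+4s_t$. So (3) implies that, almost surely,

$$\text{for each input node }j,\text{ only finitely many marked nodes }(z,t)\text{ satisfy }|z-j|\le t/2+2. \tag{4}$$

**Lemma 3.3.**

*(i) The predecessors of a non-root form a connected set in their layer, and their colour forces its colour.*

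*(ii) Two neighbours of the same colour in one layer have a common successor. If neither is a root, they also have a common predecessor.*

*(iii) Any two successors of $u$ are joined by a monochromatic path among the four faces at $u$.*

*(iv) Every marked non-root has a marked predecessor.*

*(v) The plus subgraph of $G$ is an increasing function of $\omega$.*

*Proof.* The predecessors of a non-root include either a side through the anchor or three corners. This gives (i). It also gives (v), since the rules are monotone and a face with a plus side is not a saddle.

Every lattice edge is a side through the anchor for one of the two faces containing it. By (R1), this face has the colour of at least one end of the edge. Apply this to the edge between the two nodes for the first claim in (ii), and to the side shared by their windows for the second.

If (iii) failed, $u$ would be a saddle of the next layer, and neither of the two faces with the colour of $u$ would be a root. This contradicts Lemma 2.1.

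For (iv), let $w$ be a marked non-root. If $w$ is next to a root, their windows share a broken edge. One end of this edge is a predecessor of $w$ and a corner of a saddle. Otherwise $w$ is a corner of a saddle, centred at a node $u$ of the previous layer. By Lemma 2.1, some face $F$ at $u$ is a root with the colour of $u$. Since $w$ is not next to $F$, it is diagonally opposite and has the same colour. So $u$ is a marked predecessor of $w$. ∎

These local facts let us move paths down and up through the network.

**Lemma 3.4.**

*(i) If two marked nodes are joined by a path in $G$, they are joined in $\Gamma$ by a path that uses only nodes of the first path and their iterated predecessors.*

*(ii) Let $V$ be a finite connected set in $G$ contained in layers $0,\dots,t$. Suppose that $V$ meets layer $t$ or has diameter greater than $t$. Then there is a connected set $V'$ in layer $t$ such that every node of $V$ lies in $V'$ or reaches it by a chain of successors. Every node of $V'\setminus V$ is within distance $t/2$ of a node of $V$ below layer $t$.*

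*Proof.* For (i), use induction on the top layer $t$ of the path. The case $t=0$ is clear. By cutting the path at its marked nodes, we may assume that its interior is nonempty and unmarked. It then contains no root of layer $t$, since such a root would be an endpoint followed by a marked node.

Replace each node in layer $t$ by its set of predecessors. The resulting set is connected by Lemma 3.3(i) and (ii). Any endpoint that was replaced has a marked predecessor by Lemma 3.3(iv). The induction hypothesis now applies.

For (ii), let $s<t$ be the lowest layer met by $V$. Since $V$ is connected and has at least two nodes, each of its nodes in layer $s$ has a successor, by Lemma 3.3(ii). Replace each such node by its successors, together with the connecting nodes from Lemma 3.3(iii). The new set is connected by Lemma 3.3(ii). Nodes move by at most $1/2$, so the diameter decreases by at most one. Repeat until layer $t$ is reached. ∎

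The next proof combines the Burton–Keane argument [2] with Zhang's argument [7, Section 11.3]. The conditioned model need not have any rotation or reflection symmetry, a difficulty that Sheffield [13] overcame for planar percolation. Here the symmetry between the colours allows a direct argument.

**Lemma 3.5.** *Almost surely, every component of $\Gamma$ is finite.*

*Proof.* Call a cluster *large* if it contains infinitely many marked nodes. By Lemma 3.4(i), large clusters correspond bijectively to infinite components of $\Gamma$. By ergodicity and symmetry, the number of large clusters of each colour equals a constant $\nu$ almost surely.

*Step 1: $\nu\le1$.* Let $\omega^B$ be obtained from $\omega$ by making a finite square $B$ plus. Its law is absolutely continuous with respect to that of $\omega$. By (4), the graphs $\Gamma(\omega)$ and $\Gamma(\omega^B)$ differ in finitely many nodes and edges. So every large plus cluster of $\omega^B$ contains one of $\omega$.

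Plus clusters only grow under this change. Moreover, all nodes with receptive field inside $B$ belong to one plus cluster of $\omega^B$. By taking $B$ large, we can therefore merge any given finite number of large plus clusters with positive probability. This excludes $2\le\nu<\infty$.

If $\nu=\infty$, merge three of them. With positive probability, $\Gamma$ then has a finite connected set whose removal splits its component into at least three infinite pieces. By translation invariance, the expected maximal number of disjoint such sets above $[-r,r]^2$ is at least a constant times $r^2$. The Burton–Keane count bounds their number by the number of marked nodes above the unit neighbourhood of the boundary of the square. This has expectation $O(r)$ by (3), a contradiction.

*Step 2: $\nu\ne1$.* Suppose that $\nu=1$, and let $\eta=2^{-16}$. Choose a finite set $K$ of nodes that meets the large plus cluster with probability greater than $1-\eta$.

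Let $Q$ be the square $[-10t,10t]^2$ in layer $t$. Let $D$ consist of $Q$ and all nodes of lower layers above $[-t,t]^2$. For $I\subset\partial Q$, let $E^\pm(I)$ be the event that a path of $G$ with colour $\pm$ joins $K$ to $I$ inside $D$.

We claim that $P(E^+(\partial Q))>1-2\eta$ for large $t$. If $K$ meets the large plus cluster, there is an infinite self-avoiding plus path from $K$ with all but finitely many nodes marked. By (4), it leaves the region above every bounded square. By (3), almost surely for all large $t$, no marked node above $[-20t,20t]^2$ lies higher than layer $t$. Apply Lemma 3.4(ii) to the path stopped on leaving $[-15t,15t]^2$. We obtain a chain of successors from $K$ to layer $t$, followed by a path in that layer to $\partial Q$. Both lie in $D$ when $t$ is large, which proves the claim.

Put $\mu(I)=-\log_2(1-P(E^+(I)))$. By Lemma 3.3(v) and Harris' inequality, $\mu$ is subadditive. Each node is plus with probability $1/2$, so $\mu\le1$ on single nodes, whereas $\mu(\partial Q)\ge15$.

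Going around $\partial Q$, cut off three consecutive arcs $I_1,I_2,I_3$, ending each as soon as $\mu\ge3$. Each has $\mu\le4$, so the remaining arc $I_4$ also has $\mu\ge3$. By colour symmetry,

$$P\big(E^+(I_1)\cap E^-(I_2)\cap E^+(I_3)\cap E^-(I_4)\big)\ge\tfrac12. \tag{5}$$

A cluster that is not large has finitely many roots, and its nodes in layer $t$ are within distance $t/2$ of those roots. Hence, almost surely for all large $t$, only large clusters join $K$ to $\partial Q$. Also, for all large $t$, any two nodes of $K$ in the same cluster are joined inside $D$.

Since $\nu=1$, (5) now gives, with positive probability, a plus path in $D$ from $I_1$ to $I_3$ and a minus path in $D$ from $I_2$ to $I_4$. Lemma 3.4(ii) moves both paths into $Q$ and keeps their endpoints. There they must intersect, which is impossible. So $\nu=0$. ∎

### 3.3 An algorithm with small revealment

*Proof of Theorem 3.1.* Fix filters satisfying (3). Let $h=\lceil\log^5n\rceil$ and $m=\lfloor n^{1/4}\rfloor$. Let $U$ be the set of nodes in layers $0,\dots,h$ above $[0,n]^2$. Choose a uniformly random integer translate of the grid $(m\mathbb Z\times\mathbb R)\cup(\mathbb R\times m\mathbb Z)$.

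To *inspect* a node in layer $t$ is to query all inputs within distance $t/2+2$. Inputs outside $[0,n]^2$ are treated as dummy variables of $f_n$. The algorithm has three stages.

1. Inspect every node of $U$ within distance one of the grid.
2. By repeatedly inspecting neighbours, explore every component of $\Gamma\cap U$ found in stage 1.
3. If the queried bits do not determine $f_n$, query all its remaining bits.

By (3), with probability $1-o(1)$ every marked node above $[0,n]^2$ lies in $U$. We show that stage 3 is not needed on this event when $n$ is large.

Let $\mathcal R$ be the set of roots reached from the output node by repeatedly taking predecessors. They have colour $f_n$ and force the output, by Lemma 3.3(i). By Lemma 3.4(i), they lie in one component of $\Gamma\cap U$. Lemma 2.2, applied to the union of their receptive fields, gives $\operatorname{diam}\mathcal R\ge n^{1/3}-h>m$. So this component comes within distance one of the grid. All of $\mathcal R$ is therefore inspected, and $f_n$ is determined.

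Now fix an input $j$. It is queried in stage 1 with probability $O(h/m)$. Consider the union of the components of $\Gamma$ that contain a node $(z,t)$ with $|z-j|\le t/2+2$, and let $\rho$ be its maximal distance from $j$. By (4) and Lemma 3.5, $\rho$ is almost surely finite. Its law depends on neither $j$ nor $n$.

Stage 2 queries $j$ only if the grid comes within distance $\rho+1$ of $j$. Hence the revealment is at most

$$o(1)+O(h/m)+E\big[\min\{1,C(\rho+1)/m\}\big],$$

which tends to zero. Theorem 2.1 completes the proof. ∎

**Remark.** The conclusion does not hold for every deterministic sequence of majority filters. Alternating $M_{\rm SW}$ and $M_{\rm NE}$ gives majority dynamics on the hexagonal lattice, with the two sublattices updated in turn. Every site of this process fixates (see [4]), so that network is noise stable.

## 4 Networks with one repeated filter

Let $\alpha_4(n)$ be the probability of four alternating arms from a site to distance $n$ in critical site percolation on the triangular lattice. By [14], $n^2\alpha_4(n)=n^{3/4+o(1)}$.

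**Theorem 4.1.** *Suppose that every layer uses the same generic filter $\theta\in\mathbb R^4$.*

*(i) If $\theta$ is a dictator, or is heavy with negative product of weights, then $\{f_n\}$ is noise stable.*

*(ii) If $\theta$ is a majority, or is heavy with positive product of weights, then*

$$\operatorname{Cov}(f_n(\omega),f_n(\omega^{\epsilon_n}))\longrightarrow\begin{cases}0&\text{if }\epsilon_nn^2\alpha_4(n)\to\infty,\\1&\text{if }\epsilon_nn^2\alpha_4(n)\to0.\end{cases}$$

**Corollary 4.1.** *If the four weights of $\theta$ are independent standard Gaussians, then $\{f_n\}$ is noise sensitive with probability $1/2$ and noise stable otherwise.*

*Proof.* The hyperplanes on which a weight vanishes, two weights have equal absolute value, or a signed sum of all four vanishes are the mirrors of the reflection group $F_4$. Its chambers are congruent. The region $a_1>a_2>a_3>a_4>0$ consists of three chambers, one for each type of filter, so each type has probability $1/3$. The signs are independent of the type. Case (ii) therefore has probability $1/3+1/6$. ∎

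We use the following facts about critical site percolation on the triangular lattice.

- **(P1)** The probability of a monochromatic crossing of an annulus with radii $\delta R$ and $R$ tends to zero as $R\to\infty$ and then $\delta\to0$. This is the Russo–Seymour–Welsh bound.
- **(P2)** In the same limit, three arms of alternating colours cross a half-annulus with probability $\delta^{2+o(1)}$. In a wedge of angle $2\pi/3$, three such arms from a bounded neighbourhood of the apex to distance $R$ have probability at most $R^{-3+o(1)}$. See [14], and [12] for wedges.
- **(P3)** Let $X_n$ indicate a plus crossing between two disjoint boundary arcs of a fixed polygon, scaled by $n$. Then $\operatorname{Cov}(X_n(\omega),X_n(\omega^{\epsilon_n}))\to0$ if $\epsilon_nn^2\alpha_4(n)\to\infty$, and $P(X_n(\omega)\ne X_n(\omega^{\epsilon_n}))\to0$ if $\epsilon_nn^2\alpha_4(n)\to0$ [6, Theorem 7.4 and Corollary 8.1].

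In this section we translate each layer to $\mathbb Z^2$, so that the window of $z$ is $z+\{0,1\}^2$ and $f_n=\omega_n(0)$. Write $M=M_{\rm SW}$ and $H=H_{\rm SW}$. Adding the diagonals in direction $(1,-1)$ to $\mathbb Z^2$ gives a triangular lattice $\mathbb T_M$. Adding those in direction $(1,1)$ gives a triangular lattice $\mathbb T_H$. Let $\Delta_N=\{z:z_1,z_2\ge0,\ z_1+z_2\le N\}$.

For $M$, the next lemma is the Y reduction mentioned in the introduction.

**Lemma 4.1.** *Let the rule be $M$ or $H$. There is $N=n+o(n)$ such that, with probability $1-o(1)$, the triangle $\Delta_N$ contains a set of inputs of colour $f_n$ that is connected in the lattice of the rule, touches both axes and reaches $\{z_1+z_2\ge n\}$. For $M$ this always holds, with $N=n$.*

*Proof.* Let $V$ be a connected plus set in some layer, and let $V^-$ be the set of plus nodes read by nodes of $V$. Here $M$ reads three corners and $H$ reads four. We claim that $V^-$ is connected.

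For $M$, adjacent nodes read triangles with a common vertex. If that vertex is minus, the other four vertices are plus and form a connected set.

For $H$, the plus corners of each window are connected in $\mathbb T_H$. Horizontal or vertical neighbours share a plus corner by (R1). Diagonal neighbours $z$ and $z+(1,1)$ share the corner $z+(1,1)$. If it is minus, then $z+(2,1)$ and $z+(1,2)$ are plus, and so is one of $z+(1,0)$ and $z+(0,1)$. This again gives a connection, proving the claim.

Passing from $V$ to $V^-$ preserves the minima of $z_1$ and $z_2$. It raises the maximum of $z_1+z_2$ by one for $M$, and by one or two for $H$. Starting from the output node, this proves the lemma for $M$.

Now let the rule be $H$, and suppose that $\{0,1\}^2$ is a saddle in layer $t$. By Lemma 2.1, its four nodes have the same colours in all layers $0,\dots,t$. Apply the operation $V\mapsto V^-$, in the appropriate colour, $t$ times to each of $(1,0)$, $(1,1)$ and $(0,1)$. This gives three input paths of alternating colours in the positive quadrant, reaching distance at least $t/2$. The middle path extends to the origin and separates the other two.

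In the equilateral embedding of $\mathbb T_H$, the quadrant has angle $2\pi/3$. By (P2), the saddle has probability at most $t^{-3+o(1)}$.

Take $t=\lceil n^{3/4}\rceil$. With probability $1-o(1)$, there is no saddle in $[0,n]^2$ in layer $t$, and hence none there in any later layer. From layer $t$ on, the network then acts as if its rule were $M$. So in layer $t$ there is a $\mathbb T_M$-connected set of colour $f_n$ in $\Delta_{n-t}$ touching all three sides.

As there are no saddles, each diagonal step in this set can be replaced by two nearest-neighbour steps of the same colour. This gives a $\mathbb T_H$-connected set in $\Delta_{n-t+1}$. Applying $V\mapsto V^-$ another $t$ times proves the lemma with $N=n+t+1$. ∎

*Proof of Theorem 4.1.* For signs $\tau_0,\tau_1,\tau_2$, put $\chi(z)=\tau_1^{z_1}\tau_2^{z_2}$. The network $f_n'$ with filter $\tau_0\chi\theta$ satisfies $f_n'(\chi\omega)=\tau_0^nf_n(\omega)$. We may therefore change any even number of signs in $\theta$. We may also reflect the filter.

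For a dictator, $f_n$ is one input bit up to sign. For a majority, the sign of the smallest weight is irrelevant. This leaves three rules: $M$, $H$, and

$$Bx(z)=\operatorname{sign}\big(2x(z)+x(z+(1,0))+x(z+(0,1))-x(z+(1,1))\big).$$

*Proof of (ii).* Divide the hypotenuse of $\Delta_N$ into $k$ equal parts. For the $i$th division point, define two plus crossings of $\Delta_N$:

- $X_i$ indicates a path from the vertical leg to the part of the hypotenuse below that point;
- $X_i'$ indicates a path from the horizontal leg to the part of the hypotenuse above that point.

Let $g=1$ if $X_i=X_i'=1$ for some $i$, and $g=-1$ otherwise. We claim that

$$\lim_{k\to\infty}\limsup_{n\to\infty}P(f_n\ne g)=0. \tag{6}$$

Let $\mathcal C$ be the percolation cluster in $\Delta_N$ containing the set from Lemma 4.1. Its diameter is of order $N$. By (P1), it avoids the $\delta N$-neighbourhoods of the ends of the hypotenuse, except with a probability that is small with $\delta$.

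Suppose that $\mathcal C$ avoids them but does not touch the hypotenuse on both sides of any division point. Then a half-disc of radius $O(N/k)$ around some division point meets $\mathcal C$ and contains all its contacts with the hypotenuse. By planar duality, an arm of $\mathcal C$ is flanked by two arms of the opposite colour out to distance of order $\delta N$. For fixed $\delta$, (P2) and a union bound show that this has limiting probability at most $k^{-1+o(1)}$.

Outside these events, $\mathcal C$ touches both legs and both sides of some division point. If $f_n=1$, it follows that $g=1$. If $f_n=-1$, a minus cluster touches all three sides, so by planarity no plus cluster does. The paths for $X_i$ and $X_i'$ would intersect and form such a cluster, so $g=-1$. This proves (6).

If $\epsilon_nn^2\alpha_4(n)\to0$, the conclusion follows from (P3) and (6). For the other limit we use a comparison due to Newman [10]. Put $\Sigma=2\sum_i(X_i+X_i')$. Both $\Sigma+g$ and $\Sigma-g$ are increasing. The bits of $(\omega,\omega^{\epsilon_n})$ are positively associated, so

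$$0\le\operatorname{Cov}\big((\Sigma+g)(\omega),(\Sigma-g)(\omega^{\epsilon_n})\big)=\operatorname{Cov}\big(\Sigma(\omega),\Sigma(\omega^{\epsilon_n})\big)-\operatorname{Cov}\big(g(\omega),g(\omega^{\epsilon_n})\big).$$

Covariance under noise is a positive semidefinite bilinear form. For fixed $k$, the first term on the right therefore tends to zero, by (P3) and Cauchy–Schwarz. So does the second, and (6) completes the proof of (ii).

*Proof of (i).* The rule $B$ changes the colour at $z$ exactly when the window of $z$ is a saddle. We show that this happens only finitely often at the origin.

First, if $y=Bx$ has a saddle on $\{0,1\}^2$, then $x$ has one on $\{1,2\}^2$. Suppose not, and say $y(1,1)=x(1,1)=+$. Neither $(1,0)$ nor $(0,1)$ can have changed from plus to minus, since each is adjacent to $(1,1)$ in its own window. So both are minus in $x$. But then $y(0,0)=-$ for either value of $x(0,0)$, a contradiction.

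Let $\sigma_t(k)$ indicate that the window of $(k,k)$ is a saddle in $\omega_t$. Let $\iota_t(k)$ indicate that it is not a saddle but $\omega_t(k,k)=\omega_t(k+1,k+1)$. We have

$$\sigma_{t+1}(k)\le\sigma_t(k+1),\qquad\sigma_{t+1}(k)+\iota_{t+1}(k)\equiv\sigma_t(k+1)+\iota_t(k)\pmod 2 .$$

Checking the four values of $(\sigma_t(k+1),\iota_t(k))$ gives

$$\sigma_{t+1}(k)-\iota_{t+1}(k)\le\sigma_t(k+1)-\iota_t(k).$$

Set $J_t(k)=\sum_{s\le t}\sigma_s(k)$. Summing over time yields

$$J_t(k)\le J_{t-1}(k+1)+\sigma_0(k)-\iota_0(k)+\iota_t(k).$$

If $\sigma_t(0)=1$, then $\sigma_{t-k}(k)=1$ and $\iota_{t-k}(k)=0$ for all $0\le k\le t$. Iterating the last inequality then gives

$$1\le J_t(0)\le\sum_{k=0}^t\big(\sigma_0(k)-\iota_0(k)\big).$$

The summands form a stationary one-dependent sequence with mean $1/8-3/8<0$. So almost surely $\sigma_t(0)=1$ for only finitely many $t$, and $f_n$ converges almost surely.

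Given $\eta>0$, choose $n_0$ with $P(f_n\ne f_{n_0})<\eta$ for all $n\ge n_0$. Then $P(f_n(\omega)\ne f_n(\omega^\epsilon))\le2\eta+(n_0+1)^2\epsilon$ for every $n$, which proves noise stability. ∎

**Remark.** Reading the image row by row turns $f_n$ into a one-dimensional stride-one network whose filter is supported on $\{0,1,n+1,n+2\}$. So even in one dimension, and for nonnegative weights, stride-one stability cannot hold uniformly in the filter size.

## 5 Open problems and research directions

- Theorem 3.1 gives no rate, because the proof of Lemma 3.5 is not quantitative. Lemma 2.2 suggests that the relevant length at depth $n$ is $\sqrt n$. Is the noise sensitivity threshold $n^{-3/8+o(1)}$?
- Does Theorem 3.1 hold for every law on nonnegative $2\times2$ filters that is not concentrated on dictators? Our proof that saddles die out uses the fact that the four majority rules are equally likely.
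- What happens for independent Gaussian filters? The sign changes of Section 4 cannot be made in all layers at once, so monotonicity is lost.
- Are networks with independent positive $3\times3$ filters noise sensitive? Such filters can cut thin paths, so Lemma 3.4 would need a replacement.

## References

[1] I. Benjamini, G. Kalai and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90 (1999).

[2] R. M. Burton and M. Keane. Density and uniqueness in percolation. *Comm. Math. Phys.* 121 (1989).

[3] A. Bušić, N. Fatès, J. Mairesse and I. Marcovici. Density classification on infinite lattices and trees. *Electron. J. Probab.* 18 (2013).

[4] F. Camia, C. M. Newman and V. Sidoravicius. Cardy's formula for some dependent percolation models. *Bull. Braz. Math. Soc.* 33 (2002).

[5] A. Daniely and I. Mehalel. Most convolutional networks suffer from small adversarial perturbations. arXiv:2602.03415 (2026).

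[6] C. Garban, G. Pete and O. Schramm. The Fourier spectrum of critical percolation. *Acta Math.* 205 (2010).

[7] G. Grimmett. *Percolation*, second edition. Springer, 1999.

[8] J. Jonasson. Annealed correlation and quenched noise sensitivity in biased deep neural networks. arXiv:2610.27983 (2026).

[9] J. Jonasson, J. E. Steif and O. Zetterqvist. Noise sensitivity and stability of deep neural networks for binary classification. *Stochastic Process. Appl.* 165 (2023).

[10] C. M. Newman. Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74 (1980).

[11] J. van Rijswijck. Search and evaluation in Hex. Technical report, University of Alberta, 2002.

[12] O. Schramm and J. E. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.* 171 (2010).

[13] S. Sheffield. Random surfaces. *Astérisque* 304 (2005).

[14] S. Smirnov and W. Werner. Critical exponents for two-dimensional percolation. *Math. Res. Lett.* 8 (2001).
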